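\documentclass{amsart}
\title{Weighing the hands in a war-like card game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage}

\renewcommand{\phi}{\varphi}
\newcommand{\strong}[1]{\textbf{#1}}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{problem*}{Problem}

\begin{document}

\begin{abstract}
  Peter Winkler asked how likely it is that some player has a winning
  strategy in a large random deal of the card game Peer Pressure.
  Alexeev and Tsimerman showed that when the cards are dealt in a fixed
  ratio $r:1$ with $r\ge1$, this probability tends to zero if $r$ is
  below the golden ratio $\phi$, and to one if $r$ is above it.

  We give a simpler proof, based on an exact criterion.  Let the cards
  below some cutoff weigh $1$ and the others weigh $\phi^2$.  A player
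  has a winning strategy if and only if, for some cutoff, her hand
  weighs more than $\phi$ times her opponent's.  The theorem then
  follows from the law of large numbers.
\end{abstract}
\maketitle

\section*{Introduction}

In ``Peer Pressure'', cards numbered $1$ to $n$ are divided between
Alice and Bob, who can see both hands.  The game is a sequence of
battles, in which the two players simultaneously choose a card each.
The higher card leaves the game, and its owner takes the lower card in
its place.  A player left with no cards loses.  Every battle removes one
card and leaves its winner with a nonempty hand, so the game always
ends, with exactly one loser.

A strategy, possibly randomized, is \emph{winning} if it wins with
probability one against every strategy of the opponent.  Because the
moves are simultaneous, it can happen that neither player has one.
Winkler~\cite{Winkler}, in a problem due to Alexeev, asked how often
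this happens in a large random deal.  Alexeev and Tsimerman~\cite{AT}
answered the question, and asked in turn for a classification of the
positions in which a given player has a winning strategy.  The
classification turns out to be a shorter route to their theorem.

\begin{definition*}
  Let $\phi=\frac{1+\sqrt5}{2}$, so that $\phi^2-\phi=1$.  Given a
  \emph{cutoff} $t\in\{1,\dotsc,n+1\}$, give weight $1$ to the cards
  less than $t$ and weight $\phi^2$ to all the others.  Alice's
  \emph{lead} at $t$ is
  \[
    L(t)=(\text{weight of Alice's hand})
         -\phi\cdot(\text{weight of Bob's hand}).
  \]
\end{definition*}

\begin{mainlemma}
  Alice has a winning strategy if and only if $L(t)>0$ for some
  cutoff~$t$.
\end{mainlemma}

The same criterion applies to Bob, with the hands exchanged.  For
example, if Alice holds $1,2,4$ and Bob holds $3,5$, then her largest
lead is $3-2\phi$ and his is $2-2\phi$.  Both are negative, so neither
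can force a win, as was observed in~\cite{AT}.

\begin{definition*}
  Fix $r>0$ and put $p=r/(r+1)$.  In a \emph{random deal with ratio
  $r$}, either each card goes to Alice independently with probability
  $p$, or Alice receives a uniformly random hand of a prescribed size
  $pn+o(n)$.  Bob receives the rest.  An event occurs \emph{generically}
  if its probability tends to one as $n\to\infty$.
\end{definition*}

\begin{maintheorem}[Alexeev and Tsimerman]
  Consider either kind of random deal with a fixed ratio $r\ge1$.  For
  $r<\phi$, and in particular for the unbiased deal $r=1$, generically
  neither player has a winning strategy.  For $r>\phi$, generically
  Alice has one.
\end{maintheorem}

The proof in~\cite{AT} is the only earlier one that we know.  After a
monotonicity lemma, it shows by a joint induction that $a$ cards beat
$b$ cards if $a>\phi b$, or if $\phi a>b$ and the $a$ cards are all
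higher.  It then cuts the deck into a number of blocks depending on $r$,
matches Alice's cards in each block against some of Bob's in the next,
collects his spare cards to deal with the top block, and plays all of
these subgames together.  Our proof needs no monotonicity lemma, blocks
or subgames: we only check what one battle does to $L$.

Several ingredients are borrowed.  The two sufficient conditions
of~\cite{AT} suggested our weights, and are the cases of the Main Lemma
in which the cutoff is $n+1$ or separates the hands.  Alice's strategy
below extends the one given there.  The idea that Bob can foresee a pure
strategy and answer it with slightly higher cards also comes
from~\cite{AT}.  His particular rule, to win as cheaply as possible and
otherwise give up his lowest card, is a familiar one that goes back to
the story of Tian Ji's horse race (see~\cite{Mackenzie}).  Weighting by
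powers of the golden ratio is best known from Conway's solitaire
army~\cite{BCG}.

\section*{Proofs}

We first record how the lead depends on the cutoff.  Raising the cutoff
from $t$ to $t+1$ makes the card $t$ lighter and changes nothing else.
Hence
\begin{equation}\label{slide}
  \begin{aligned}
    L(t+1)&\ge L(t) &&\text{unless Alice holds $t$,}\\
    L(t+1)&\le L(t) &&\text{unless Bob holds $t$.}
  \end{aligned}
\end{equation}
Every card weighs $\phi^2$ at the lowest cutoff and $1$ at the highest,
so
\begin{equation}\label{wrap}
  L(1)=\phi^2L(n+1).
\end{equation}

Next, suppose that Alice plays $x$ and Bob plays $y$, and write $L'$ for
her lead after the battle.  Then
\begin{align}
  L'(t)&=L(t)   &&\text{if $y<t\le x$,}\label{win}\\
  L'(x+1)&=L(x) &&\text{if $x<y$.}\label{lose}
\end{align}
Indeed, in each equation the unplayed cards contribute equally to the
two sides.  In~\eqref{win}, the played cards contribute $\phi^2-\phi=1$
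on the right, and Alice's new card $y$ contributes $1$ on the left.
In~\eqref{lose}, they contribute $\phi^2-\phi^3=-\phi$ on the right, and
Bob's new card $x$ contributes $-\phi$ on the left.

\begin{mainlemma}[restated]
  Alice has a winning strategy if and only if $L(t)>0$ for some
  cutoff~$t$.
\end{mainlemma}
\begin{proof}
  Say that Alice is \emph{ahead} if $L(t)>0$ for some $t$.  When the
  game is over, she is ahead exactly if she has won.

  \strong{If Alice is ahead, she can stay ahead.}  She starts from a
  cutoff with positive lead and raises it until it equals one of her
  cards, jumping from $n+1$ back to $1$ if necessary.  By \eqref{slide}
  and~\eqref{wrap}, the lead stays positive.  Thus she finds a card $x$
  in her hand with $L(x)>0$, and she plays it.  Whatever Bob plays,
  either $L'(x)$ or $L'(x+1)$ equals $L(x)$, by \eqref{win}
  and~\eqref{lose}.  So she is still ahead, and by repeating this she
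  wins.

  \strong{If Alice is not ahead, and Bob can foresee her card, he can
  keep it that way.}  Suppose that $L(t)\le0$ for all $t$, and that
  Alice is about to play $x$.
  \begin{itemize}
  \item
    If Bob holds a card above $x$, he plays the lowest such card $y$.
    For $t\le x$ or $t>y$, he trades $y$ for a card of equal weight
    while Alice loses a card, so $L'(t)<L(t)\le0$.  He holds nothing
    strictly between $x$ and $y$, so for $x<t\le y$ we get
    $L'(t)\le L'(x+1)=L(x)\le0$ from \eqref{slide} and~\eqref{lose}.
  \item
    Otherwise, he plays his lowest card $y$.  For $y<t\le x$, we have
    $L'(t)=L(t)\le0$ by~\eqref{win}.  His remaining cards all lie
    strictly between $y$ and $x$, so \eqref{slide} gives
    $L'(t)\le L'(x)\le0$ for $t>x$.  Finally, \eqref{slide}
    and~\eqref{wrap} give $L'(t)\le L'(1)=\phi^2L'(n+1)\le0$ for
    $t\le y$.
  \end{itemize}

  Against a given pure (deterministic) strategy, Bob can foresee every
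  card.  So if Alice is not ahead, each of her pure strategies loses to
  some strategy of Bob's.  The game is finite, so a randomized strategy
  follows some pure strategy with positive probability, and is therefore
  not winning either.
\end{proof}

It remains to find the sign of Alice's largest lead in a random deal.

\begin{maintheorem}[restated]
  Consider either kind of random deal with a fixed ratio $r\ge1$.  For
  $r<\phi$, and in particular for the unbiased deal $r=1$, generically
  neither player has a winning strategy.  For $r>\phi$, generically
  Alice has one.
\end{maintheorem}
\begin{proof}
  For the moment, allow any $r>0$.  Read the deck from the highest card
  down, scoring $1$ for each card of Alice's and $-\phi$ for each card
  of Bob's.  Let $S_k$ be the total after $k$ cards, with $S_0=0$.
  Since $\phi^2=1+\phi$, we have $L(n+1-k)=S_n+\phi S_k$, so Alice's
  largest lead is
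  \[
    M_n=S_n+\phi\max_{0\le k\le n}S_k.
  \]

  If the cards are dealt independently, then $S_0,\dotsc,S_n$ is the
  beginning of an infinite random walk whose steps have mean
  $\mu=(r-\phi)/(r+1)$.  By the strong law of large numbers, almost
  surely $S_k=\mu k+o(k)$, and hence $\max_{k\le n}|S_k-\mu k|=o(n)$.
  Therefore
  \begin{equation}\label{limit}
    M_n/n\longrightarrow\mu+\phi\max(\mu,0)
    \qquad\text{in probability.}
  \end{equation}

  To obtain hands of prescribed sizes, deal independently and then have
  the player with too many cards pass the excess, chosen uniformly at
  random, to the other.  By symmetry, the resulting deal is uniform.
  The fraction of cards passed tends to zero in probability, and each
  one changes every $L(t)$ by at most $(1+\phi)\phi^2$.  So
  \eqref{limit} holds for this deal as well.

  The limit in~\eqref{limit} has the sign of $r-\phi$.  By the Main
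  Lemma, Alice generically has a winning strategy if $r>\phi$, and
  generically has none if $r<\phi$.  Exchanging the players replaces $r$
  by $1/r$, so when $r\ge1$, Bob generically has none.
\end{proof}

\section*{Further directions}

The formula for $M_n$ also applies at $r=\phi$, which the Main Theorem
leaves out.  Suppose that the cards are dealt independently with this
ratio, so that the steps of the walk have mean zero and some variance
$\sigma^2>0$.  By Donsker's theorem and the reflection principle
\cite[\S\S2.4, 2.8]{KS}, the pair
$(\max_k S_k,\ \max_k S_k-S_n)/(\sigma\sqrt n)$ converges in
distribution to a pair $(U,V)$ with density
$\sqrt{2/\pi}\,(u+v)e^{-(u+v)^2/2}$ on $u,v>0$.  This density depends
only on $u+v$, so $V/(U+V)$ is uniform on $[0,1]$.  The probability that
Alice has a winning strategy therefore tends to
\[
  \Pr(\phi^2U-V>0)=\frac{\phi^2}{1+\phi^2}\approx0.7236.
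\]

The Main Lemma decides only whether a player can win with certainty.  It
does not say who is favored in the remaining positions.

\begin{problem*}
  When neither player has a winning strategy, determine the probability
  that Alice wins if both use optimal randomized strategies.
\end{problem*}

\end{document}
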